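# Learning the Perturbation Radius of SAM near Interpolation: An Exact Limit Law and a Transition at Batch Size Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning the perturbation radius of sharpness-aware minimization (SAM) during training is meant to replace a grid search over one number. We determine what such learning can achieve for smooth scalar-output models under the squared loss. We work near interpolators with linearly independent per-example gradients, in the limit of small step size and small radius. The radius may depend arbitrarily on the past and on validation data, but is chosen before the current mini-batch is drawn. We prove that, over bounded horizons, the iterates follow an explicit differential inclusion. Conversely, every solution of the inclusion is followed by some radius rule, provided the batch is smaller than the training set and the tangent kernel has a connected graph. At batch size one the solution is unique, so learning the radius amounts to early stopping. From batch size two on, the available velocities have dimension $\Theta(n^2)$ for generic wide two-layer tanh networks on $n$ examples. For a family of diagonal linear networks, no rule moves the model at batch size one, whereas at batch size two every positive interpolator can be reached. In that family, one scalar hyperparameter suffices to train on the validation set.

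**Keywords:** Sharpness-Aware Minimization · Hyperparameter Optimization · Implicit Bias

## 1 Introduction

An overparameterized network has many parameter vectors that fit its training data, and the optimizer decides which one is returned. Sharpness-aware minimization (SAM) [8] influences this decision by evaluating each gradient after an ascent step of length $\rho$, the perturbation radius. Its performance depends strongly on $\rho$.

Wang, Jiang, Fu and Zhang [17] proposed LETS, which updates $\rho$ after every mini-batch using a hypergradient of the squared generalization gap. They report higher accuracy than fixed-radius SAM and prove convergence to stationarity when the radii are small. Their analysis does not say which solution is selected. Does a learned radius only adjust the strength of a fixed regularizer, or can it change what is learned? And how much of a validation set can reach the weights through a single scalar?

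We answer both questions in the usual setting for the implicit bias of SAM [18]: small steps and small radii near a manifold of interpolators. We assume a smooth scalar-output model, the squared loss, and a radius chosen before the batch is drawn, as it is in LETS. The contributions are as follows.

(i) We characterize the paths that a learned radius can produce. Every radius rule follows a solution of an explicit differential inclusion. If the batch is smaller than the training set and the tangent kernel is connected, every solution is followed by some rule (Theorem 1).

(ii) We show that the answer changes abruptly with the batch size. At batch size one, all rules trace the same curve and cannot substantially overfit an independent validation set (Corollary 2). At every batch size from $2$ to $n-1$, the reachable set of a generic wide two-layer tanh network contains a manifold of dimension at least $n(n+1)/2-1$ (Theorem 3).

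(iii) We give diagonal linear networks in which the contrast is total. The model is frozen at batch size one, and every positive interpolator is reachable at batch size two (Theorem 5).

The restrictions we prove apply to LETS with its radius capped. The reachability results use a rule constructed for the purpose, and we do not claim that LETS realizes them.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\odot$ is the entrywise product, and $\mathbf 1$ is the all-ones vector. For $B\subseteq\{1,\dots,n\}$, the symbols $z_B$, $J_B$ and $G_B$ denote the corresponding entries, rows and principal submatrix. Smooth means $C^\infty$. The dimension of a convex set is that of its affine hull.

## 2 Related Work

**Implicit Bias and Loss Landscape.** Li, Wang and Arora [11] describe the slow motion of SGD along a manifold of minimizers. Caporali, Altschuler and Hanin [5] show that a particular adaptive step size lowers the top Hessian eigenvalue along such a manifold. Diagonal linear networks are a standard model for implicit bias [19], including that of SAM [2]. These works analyze a given algorithm, whereas we describe everything that a class of algorithms can do.

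**Sharpness-Aware Minimization (SAM).** The closest work is that of Wen, Ma and Li [18]. For a constant radius, they prove that full-batch SAM follows the gradient flow of the top Hessian eigenvalue, and that SAM with batch size one follows that of the Hessian trace (their Theorems 4.5 and 5.4). The underlying third-order drift was also identified in [3]. Corollary 2 extends the trace result to all learned radii. Stochastic differential equations for fixed-radius mini-batch SAM are derived in [6].

Besides LETS, recent rules set the radius from gradient or curvature information [1,14,15]. To our knowledge, the solutions available to adaptive radii have not been characterized before.

**Bilevel Optimization.** Hyperparameter schedules learned online can outperform fixed values [13]. Lorraine et al. [12] overfit a small validation set using one hyperparameter per weight. Vicol et al. [16] demonstrate that warm-started bilevel optimization can encode much of the outer objective in the inner parameters, even with few outer parameters. Theorem 5 proves a strong form of that phenomenon for one scalar, and Corollary 2 gives a case in which it cannot occur.

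Our proofs use three classical ideas: differential inclusions as limits of stochastic recursions [4], controllability through Lie algebras [9], and extremal aiming [10].

## 3 The Limit Law of a Learned Radius

Section 3.1 defines the class of radius rules. Section 3.2 states the characterization, and Section 3.3 gives the rule that attains it.

### 3.1 Problem Formulation

Let $r_i(\theta)=f_i(\theta)-y_i$, $i=1,\dots,n$, be smooth residuals on $\mathbb R^d$, where $d>n$. The loss on a batch $B$ of size $b$ is $\mathcal L_B=\frac1{2b}\sum_{i\in B}r_i^2$. Let $J$ be the Jacobian of $r=(r_1,\dots,r_n)$, and let $G=JJ^\top$ be the tangent kernel. We call $G$ *connected* if the graph with edges $\{i,j\}$ for $G_{ij}\ne0$ is connected.

The regular interpolators form the manifold
$$\Gamma=\{x:\ r(x)=0,\ G(x)\succ0\}.$$
At $x\in\Gamma$, the normal space is $N_x=\operatorname{span}\{\nabla r_i(x)\}$, and $P$ denotes the orthogonal projection onto the tangent space. The batch Hessian is $H_B=\frac1b\sum_{i\in B}\nabla r_i\nabla r_i^\top$, and the full Hessian is $H=\mathbb E_BH_B$. We write $\operatorname{grad}$ for the gradient on $\Gamma$.

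For $z\in\mathbb R^n$, define
$$v_B(\theta,z)=\frac{J_B(\theta)^\top z_B}{\|J_B(\theta)^\top z_B\|},$$
with $z_B$ replaced by $\mathbf 1$ if $z_B=0$. Then $v_B(\theta,r(\theta))$ is the normalized gradient of $\mathcal L_B$. As in [18], the perturbation keeps its full length when that gradient vanishes. SAM performs
$$\theta_{t+1}=\theta_t-\eta\nabla\mathcal L_{B_t}\big(\theta_t+\rho_t\,v_{B_t}(\theta_t,r(\theta_t))\big).\tag{1}$$

A *learner* is any rule that selects $\rho_t\in[0,\bar\rho]$ from the training data, validation data, past batches and its own randomness. The batch $B_t$ is then drawn uniformly among the subsets of size $b$, independently of all these. Fixed schedules are learners. So is LETS-SAM (Algorithm 1 of [17]) with its radius clipped to $[0,\bar\rho]$, for any upper-level objective and any Hessian approximation.

We measure progress by the *clock*
$$s_t=\sum_{k<t}h_k,\qquad h_k=\eta\rho_k^2 .$$

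### 3.2 Characterizing the Paths

For $x\in\Gamma$ and $z\in\mathbb R^n$, put $v=v_B(x,z)$ and
$$F_B(x,z)=\frac1b\sum_{i\in B}\langle\nabla r_i,v\rangle\,P\nabla^2r_i\,v,\qquad F(x,z)=\mathbb E_BF_B(x,z).\tag{2}$$
The *velocity set* is
$$\mathcal V_b(x)=\overline{\operatorname{conv}}\{F(x,z):z\in\mathbb R^n\}.$$
An absolutely continuous path $\gamma:[0,S]\to\Gamma$ is *admissible* if
$$\dot\gamma(s)\in-\mathcal V_b(\gamma(s))\quad\text{for almost every }s.\tag{3}$$
A horizon $S$ is *regular* for $x^\circ$ if all admissible paths from $x^\circ$ of duration at most $S$ stay in one compact subset of $\Gamma$. Since $\mathcal V_b$ is locally bounded, every sufficiently small horizon is regular.

**Theorem 1.** *Let $x^\circ\in\Gamma$ and $\varepsilon>0$.*

*(a) Let $1\le b\le n$, and let $S$ be regular for $x^\circ$. There is $\delta>0$ such that the following holds whenever $\eta,\bar\rho,\|\theta_0-x^\circ\|\le\delta$. For every learner, with probability at least $1-\varepsilon$, some admissible path $\gamma:[0,S]\to\Gamma$ from $x^\circ$ satisfies*
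$$\|\theta_t-\gamma(s_t)\|\le\varepsilon\quad\text{for all }t\text{ with }s_t\le S.\tag{4}$$

*(b) Let $1\le b<n$, and let $\gamma:[0,S]\to\Gamma$ be an admissible path from $x^\circ$ along which $G$ is connected. There are $\delta,C_0>0$ such that the following holds whenever $\eta,\bar\rho\in(0,\delta]$ and $\|\theta_0-x^\circ\|\le\delta$. Some learner stops at a time $\tau$ with*
$$\mathbb E\tau\le\frac{C_0}{\eta^2\bar\rho^2}\log\frac1{\eta\bar\rho},$$
*and with probability at least $1-\varepsilon$ both $s_\tau>S$ and (4) hold.*

The proof is in Appendix A. No relation between $\eta$ and $\bar\rho$ is required. The constant $C_0$ depends on the problem, the path and $\varepsilon$, and we have no polynomial bound on it in $n$.

The theorem also applies after an initial descent phase. Suppose gradient flow from $\theta_0$ converges to $x^\circ$. As $\eta,\bar\rho\to0$, the first $T_0/\eta$ iterations follow that flow by the usual Gronwall estimate, while the clock advances by at most $T_0\bar\rho^2$. For large $T_0$, the theorem applies from there.

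The convergence theorem of [17] takes $\eta$ and $\rho_t$ to be $O(T^{-1/2})$ over $T$ iterations, so $s_T\to0$. Theorem 1 concerns the longer time scale on which the radius affects the selected solution.

We call $x$ *reachable* from $x^\circ$ if, for every $\varepsilon>0$ and all sufficiently small $\eta,\bar\rho,\|\theta_0-x^\circ\|$, some learner stops within $\varepsilon$ of $x$ with probability at least $1-\varepsilon$. The endpoint of every path in Theorem 1(b) is reachable.

### 3.3 A Learner That Follows a Given Path

Because SAM normalizes its ascent step, the drift (2) depends only on the direction of the residual vector. When the residual is tiny, tiny radii can change its direction while hardly advancing the clock. A learner can therefore try random directions at almost no cost on the clock, and use the full radius when it finds a useful one.

Write $\theta_t=x_t+u_t$, where $x_t$ is the nearest point of $\Gamma$ and $u_t\in N_{x_t}$. Let $K$ be a compact neighborhood in $\Gamma$ of the target path, on which $G$ is connected. With $\delta_0$ as in Appendix A, define
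$$\tau=\inf\{t:\ s_t>S\ \text{ or }\ x_t\notin K\ \text{ or }\ \|u_t\|>\delta_0\}.\tag{5}$$
Let $\varphi(x,w)=\max_{V\in\mathcal V_b(x)}\langle w,V\rangle$.

> **Algorithm 1.** Following a path $\gamma$.
>
> **Require:** tolerance $\alpha$; constants $N_0$ and $A$.
>
> Repeat the following round, stopping as soon as $\tau$ is reached.
>
> 1. Use radius $0$ until $\|u_t\|\le\eta^2\bar\rho$.
> 2. Draw $N$ uniformly from $\{1,\dots,N_0\}$, and draw $\xi_1,\dots,\xi_N$ independently and uniformly from $[0,A]$. Take $N$ steps with radii $\eta\bar\rho\,\xi_1,\dots,\eta\bar\rho\,\xi_N$.
> 3. Let $w=x_t-\gamma(s_t)$. If $\langle w,F(x_t,r(\theta_t))\rangle>\varphi(x_t,w)-\alpha$, take one step with radius $\bar\rho$.

The algorithm never chooses or discards a batch. Its only influence on the weights is through $\rho_t$.

## 4 Consequences

### 4.1 Batch Size One

**Setups.** For $b=1$, we have $v_{\{i\}}=\pm\nabla r_i/\|\nabla r_i\|$, and the sign cancels in (2). Hence
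$$\mathcal V_1(x)=\Big\{\frac1n\sum_iP\nabla^2r_i\nabla r_i\Big\}=\Big\{\frac12\operatorname{grad}\operatorname{tr}H(x)\Big\}.$$
Suppose the solution of $\dot\gamma=-\frac12\operatorname{grad}\operatorname{tr}H(\gamma)$ from $x^\circ$ exists in $\Gamma$ on $[0,S]$. Let the validation set consist of $n_{vl}$ i.i.d. examples, independent of the training set and of $x^\circ$. Assume their losses are $C^1$, with values and gradients bounded by $\Lambda$ within distance $\varepsilon$ of $\gamma$. Let $D$ be the validation loss minus the population loss.

**Results.** Every learner can be matched by a constant radius with a suitable stopping time.

**Corollary 2.** *For $b=1$ and sufficiently small $\eta,\bar\rho,\|\theta_0-x^\circ\|$, every learner satisfies (4) for this one path with probability at least $1-\varepsilon$. On that event,*
$$\sup_{t:\,s_t\le S}|D(\theta_t)|\le2\Lambda\varepsilon+R,\qquad \mathbb ER\le\frac{\Lambda(1+\operatorname{length}\gamma)}{\sqrt{n_{vl}}},$$
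*where $R$ does not depend on the learner.*

*Proof.* The admissible path is unique, so Theorem 1(a) gives (4). Take
$$R=|D(x^\circ)|+\int_0^S|\langle\nabla D(\gamma),\dot\gamma\rangle|\,ds,$$
which bounds $|D|$ along $\gamma$. The quantities inside the absolute values are centered means of $n_{vl}$ independent variables, with variances at most $\Lambda^2$ and $\Lambda^2\|\dot\gamma\|^2$ respectively. Finally, $\|\nabla D\|\le2\Lambda$ within distance $\varepsilon$ of $\gamma$. ∎

The bound does not depend on how often the learner consults the validation set.

### 4.2 Larger Batch Sizes

**Setups.** Put $Z_{ij}=P\nabla^2r_i\nabla r_j$. For $z_B\ne0$, equation (2) becomes
$$F_B(x,z)=\frac1b\sum_{i,j\in B}\frac{(G_Bz_B)_i\,z_j}{z_B^\top G_Bz_B}\,Z_{ij}.\tag{6}$$

**Results.** Once $b\ge2$, the dependence on $z$ no longer cancels. The next theorem is proved in Appendix B.

**Theorem 3.** *Let $2\le b<n$, and let $x^\circ\in\Gamma$ have connected $G$.*

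*(a) The points reachable from $x^\circ$ include a submanifold of dimension $\dim\mathcal V_b(x^\circ)$.*

*(b) If the $n^2$ vectors $Z_{ij}$ are linearly independent, then*
$$\tfrac12n(n+1)-1\le\dim\mathcal V_b(x^\circ)\le n^2.$$
*If instead $Z_{ij}=Z_{ji}$ for all $i,j$, then $\dim\mathcal V_b(x^\circ)\ge\dim\operatorname{span}\{Z_{ij}:i\ne j\}$.*

*(c) Let $f_i(\theta)=\sum_{k=1}^Mc_k\tanh\langle w_k,\mathbf a_i\rangle$, with both layers trained and $M\ge n^2+n$. Suppose any three inputs $\mathbf a_i$ are linearly independent and no two are orthogonal. For almost every $x^\circ$, with labels $y_i=f_i(x^\circ)$, we have $x^\circ\in\Gamma$, the kernel $G$ is connected, and the $Z_{ij}$ are linearly independent.*

For $b=2$, part of the velocity set has a closed form. Define
$$Y_{ij}=\sqrt{G_{ii}/G_{jj}}\;Z_{ij}+\sqrt{G_{jj}/G_{ii}}\;Z_{ji}.$$

**Proposition 4.** *Let $b=2<n$. At every $x\in\Gamma$,*
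$$\mathcal V_2(x)\supseteq\frac14\operatorname{grad}\operatorname{tr}H+\frac1{2n(n-1)}\operatorname{conv}\{\pm Y_{ij}:i<j\}.\tag{7}$$
*Suppose $x$ is a critical point of $\operatorname{tr}H$ on $\Gamma$, the kernel $G(x)$ is connected, and the $Y_{ij}$ span the tangent space. Then $x$ has a neighborhood in $\Gamma$ in which every point is reachable from every other.*

The proof is in Appendix C. At such a point every learner with $b=1$ stands still, while a learner with $b=2$ can move in any tangent direction.

### 4.3 Diagonal Linear Networks

**Setups.** Let $f_i(\theta)=\langle\mathbf a_i,\theta\odot\theta\rangle$, where $\mathbf a_1,\dots,\mathbf a_n\in\{\pm1\}^d$ are linearly independent and $n\ge3$. We assume that:

- $\mathbf a_1=\mathbf 1$, and every label $y_i$ is nonzero;
- the products $\mathbf a_i\odot\mathbf a_j$ span $\mathbb R^d$;
- the set $\Gamma_+$ of interpolators with positive entries is nonempty.

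For example, let $\mathbf h_1=\mathbf 1,\mathbf h_2,\dots,\mathbf h_q$ be the rows of a Hadamard matrix, and take the inputs $\mathbf h_i\otimes\mathbf 1$ and $\mathbf 1\otimes\mathbf h_j$. Then $n=2q-1$ and $d=q^2$. The vector $\theta\odot\theta$ is a $q\times q$ table, and the labels prescribe its row and column sums. The assumptions hold for the labels of a generic positive table, and $\Gamma_+$ has dimension $(q-1)^2$.

**Results.** The following theorem is proved in Appendix C.

**Theorem 5.** *Under these assumptions, let $x^\circ\in\Gamma_+$.*

*(a) For $b=1$, the only admissible path from $x^\circ$ is constant.*

*(b) For $b=2$, every point of $\Gamma_+$ is reachable from $x^\circ$, and every horizon is regular.*

*(c) For $2\le b<n$, the points reachable from $x^\circ$ include a nonempty open subset of $\Gamma_+$.*

Thus, for $b=2$, a learner can bring any continuous upper-level objective arbitrarily close to its infimum over $\Gamma_+$. If some positive interpolator also fits the validation labels, noise included, the radius alone can make the validation loss arbitrarily small.

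Grid search cannot do this when $d-n\ge2$. By Theorem 1(a), a run with clock at most $S$ stays near a curve of bounded length. Fix $m$ and $S$, and take $\eta,\bar\rho,\|\theta_0-x^\circ\|$ small. With high probability, the points of $\Gamma_+$ within $\varepsilon$ of any checkpoint of $m$ runs have total volume $O(m\varepsilon^{d-n-1})$.

## 5 Conclusion

Near regular interpolators, with small steps and radii, the paths of SAM with a learned radius obey the inclusion (3). For $b<n$ and a connected kernel, this description is exact. At batch size one the radius only sets the speed along a fixed curve. At batch size two it can determine which interpolator is returned.

Our analysis does not cover momentum, weight decay, or radii that depend on the current batch, and the converse does not cover $b=n$. Algorithm 1 also changes its radius abruptly. It remains open how much of $\mathcal V_b$ is available to slowly varying radii, or to learners limited to polynomially many iterations in $n$.

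## Appendix A. Proof of Theorem 1

Fix a compact set $K\subset\Gamma$ containing $x^\circ$ in its relative interior. Near $K$, the nearest-point projection $\pi$ onto $\Gamma$ is smooth. For $x\in K$, it satisfies $D\pi(x)=P$ and $\pi(x+u)=x$ for small $u\in N_x$. Choose $\mu>0$ with $H\succeq\mu I$ on $N_x$ for all $x\in K$.

By normalizing $z_B$ to unit length, we see that $v_B(\cdot,z)$ and $F_B(\cdot,z)$ are bounded and Lipschitz near $K$, uniformly in $z$. Hence
$$|\varphi(x,w)-\varphi(x',w)|\le C\|w\|\,\|x-x'\|\qquad(x,x'\in K).\tag{8}$$
Unless stated otherwise, constants depend only on $r,b,K$ and $S$.

### A.1 Estimates for Every Learner

**Claim 1.** *There is $\delta_0\in(0,1)$ with the following property. Let $\theta=x+u$ with $x\in K$, $u\in N_x$ and $\|u\|,\rho,\eta\le\delta_0$. Put $z=r(\theta)$, $v=v_B(x,z)$ and $m=\|u\|+\rho$. One step of (1) gives $\theta^+=x^++u^+$, where $x^+=\pi(\theta^+)$ and*
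$$x^+=x-\eta\rho^2F_B(x,z)+O\big(\eta(\|u\|^2+\rho\|u\|+\rho^3)\big),\tag{9}$$
$$u^+=u-\eta H_B(u+\rho v)+O(\eta m^2),\tag{10}$$
$$\mathbb E_B\|u^+\|^2\le(1-\mu\eta)\|u\|^2+C(\eta+\rho^2)\eta\rho^2.\tag{11}$$

*Proof.* The perturbed point is $x+\zeta$, where $\zeta=u+\rho v+O(\rho\|u\|)$. Let $g=\nabla\mathcal L_B(x+\zeta)$. Since $r_i(x)=0$ and $P\nabla r_i(x)=0$, Taylor expansion gives
$$g=H_B(u+\rho v)+O(m^2),\qquad Pg=\frac1b\sum_{i\in B}\langle\nabla r_i,\zeta\rangle P\nabla^2r_i\,\zeta+O(m^3).$$
The point $\theta'=x+u-\eta(I-P)g$ lies in $x+N_x$. Thus $\pi(\theta')=x$ and $D\pi(\theta')=P+O(m)$. Since $\theta^+=\theta'-\eta Pg$ and $Pg=O(m^2)$, we obtain
$$x^+=x-\eta Pg+O(\eta m^3).$$
Substituting $\zeta=\rho v+O(\|u\|)$ proves (9). Subtracting $x^+$ from $\theta^+$ proves (10).

Next, $J_Bu=z_B+O(\|u\|^2)$ and $\langle z_B,J_Bv\rangle=\|J_B^\top z_B\|\ge0$. Therefore
$$\langle u,H_Bv\rangle=\tfrac1b\langle J_Bu,J_Bv\rangle\ge-C\|u\|^2.$$
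Squaring (10) and averaging over $B$ yields
$$\mathbb E_B\|u^+\|^2\le(1-2\mu\eta)\|u\|^2+C\eta\big(\rho\|u\|^2+\|u\|m^2+\eta m^2\big).$$
Bound the term $C\|u\|\rho^2$ by $\frac\mu2\|u\|^2+C'\rho^4$. For small $\delta_0$, the other error terms involving $u$ total at most $\frac\mu2\eta\|u\|^2$. This proves (11). ∎

Assume from now on that $\eta,\bar\rho\le\delta_0$, and define $\tau$ by (5). Put
$$F_k=F(x_k,r(\theta_k)),\qquad \bar x_t=x^\circ-\sum_{k<t}h_kF_k,\qquad e=\sup_{t\le\tau}\big(\|u_t\|+\|x_t-\bar x_t\|\big).$$
If $\tau=\infty$, the supremum is over all $t$.

**Claim 2.** *Every learner satisfies $\mathbb Ee\le C\Delta$, where $\Delta=\sqrt\eta+\bar\rho+\|\theta_0-x^\circ\|$.*

*Proof.* We have $s_t\le S+1$ for $t\le\tau$. By (11), the process
$$\|u_t\|^2+\mu\eta\sum_{k<t}\|u_k\|^2+C(\eta+\bar\rho^2)(S+1-s_t),$$
stopped at $\tau$, is a nonnegative supermartingale with initial value at most $C\Delta^2$. Consequently,
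$$\mathbb E\sum_{k<\tau}\eta\|u_k\|^2\le C\Delta^2,\qquad \Pr\Big(\sup_{t\le\tau}\|u_t\|\ge a\Big)\le\frac{C\Delta^2}{a^2}.$$
Integrating the tail bound gives $\mathbb E\sup_{t\le\tau}\|u_t\|\le C\Delta$.

Now sum (9). By Cauchy–Schwarz, $\mathbb E\sum_{k<\tau}\eta\rho_k\|u_k\|\le C\Delta\sqrt{S+1}$. Also $\sum_{k<\tau}\eta\rho_k^3\le(S+1)\bar\rho$. So the norms of the remainders have expected sum at most $C\Delta$.

Finally, $\rho_k$ is chosen before $B_k$. The terms $h_k\big(F_{B_k}(x_k,r(\theta_k))-F_k\big)$ are therefore martingale differences. Their total second moment up to $\tau$ is at most $C\,\mathbb E\sum_{k<\tau}h_k^2\le C\eta\bar\rho^2$. Doob's inequality completes the proof. ∎

### A.2 Proof of Part (a)

Let the compact set $K_0\subset\Gamma$ contain all admissible paths from $x^\circ$ of duration at most $S$. Take $K$ to be a compact neighborhood of $K_0$ in $\Gamma$.

We first prove a deterministic statement. For each $\varepsilon'>0$, every realization with $e+\eta\bar\rho^2$ small enough has an admissible path $\gamma$ from $x^\circ$ satisfying
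$$\|\theta_t-\gamma(\min(s_t,S))\|\le\varepsilon'\quad\text{for all }t\le\tau.\tag{12}$$

Suppose not, and take a sequence of counterexamples, indexed by $j$, with $e+\eta\bar\rho^2\to0$. In the $j$th one, interpolate the points $(s_t,\bar x_t)$ linearly on $[0,S_j]$, where $S_j=\min(S,\sup_{t\le\tau}s_t)$. Extend the interpolation constantly to $[0,S]$. These functions are uniformly Lipschitz. Along a subsequence, $S_j\to S_*$ and the functions converge uniformly to a path $\gamma$ in $K$.

For every vector $w$, we have $\langle w,F_k\rangle\le\varphi(x_k,w)$. Passing to the limit with (8) gives
$$\langle w,\gamma(s)-\gamma(s')\rangle\le\int_s^{s'}\varphi(\gamma(a),w)\,da\qquad(0\le s<s'\le S_*).$$
Differentiate this for a countable dense set of $w$. Since $\mathcal V_b$ has closed convex values, (3) holds on $[0,S_*]$.

Redefine $\gamma$ after $S_*$ by following the smooth field $-F(\cdot,\mathbf 1)$. The continuation is admissible, so it stays in $K_0$ and exists up to time $S$. This path satisfies (12) for large $j$, which is a contradiction.

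Choose $\varepsilon'\le\varepsilon$ so small that (12) forces $x_t\in K$ and $\|u_t\|\le\delta_0$. Then either $\tau=\infty$ or $s_\tau>S$, so (12) implies (4). Claim 2 and Markov's inequality give the probability bound, uniformly over learners. ∎

### A.3 Controlling the Residual Direction

**Claim 3.** *Let $1\le b<n$, and let $G(x)$ be connected. For every nonzero $u\in N_x$, the images of $u$ under finite products of the operators $I-aH_B^2$, with $a\ge0$ and $|B|=b$, are dense in $N_x$.*

*Proof.* Let $\mathcal S$ be the closure of the semigroup generated by these operators on $N_x$.

Fix $B$, and let $\lambda_1,\dots,\lambda_k$ be the distinct positive eigenvalues of $H_B$. The map
$$(a_1,\dots,a_k)\longmapsto\Big(\prod_{l=1}^k(1-a_l\lambda_j^2)\Big)_{j=1}^k$$
vanishes at $a_l=\lambda_l^{-2}$. Its Jacobian there is diagonal and invertible, so the image of the positive orthant contains a neighborhood of $0$.

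For any $c\in\mathbb R^k$, the vector $\big(c_j/(1-a\lambda_j^2)\big)_j$ lies in that neighborhood when $a$ is large. Hence a product of $k+1$ factors can take any prescribed values on the $k$ eigenspaces, while acting as the identity on $\ker H_B$. In particular, $\exp(tH_B)\in\mathcal S$ for every real $t$.

By the Lie product formula and the commutator formula,
$$\mathfrak g=\{X:\exp(tX)\in\mathcal S\text{ for all }t\in\mathbb R\}$$
is a Lie algebra. It contains every $H_B$. Since $1\le b<n$, the indicator vectors of the $b$-subsets span $\mathbb R^n$. Thus $\mathfrak g$ contains each $E_i=e_ie_i^\top$, where $e_i=\nabla r_i/\|\nabla r_i\|$.

If $i\ne j$ and $c=\langle e_i,e_j\rangle\ne0$, then
$$[E_i,E_j]=c(e_ie_j^\top-e_je_i^\top),\qquad [E_i,[E_i,E_j]]=c(e_ie_j^\top+e_je_i^\top-2cE_i).$$
So $e_ie_j^\top\in\mathfrak g$ for every edge of the graph of $G$. The identity
$$[e_ie_j^\top,e_je_l^\top]=e_ie_l^\top-\langle e_l,e_i\rangle E_j$$
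and connectedness extend this to all pairs. These matrices span all operators on $N_x$.

Therefore $\mathcal S$ contains every product of exponentials, and hence every operator with positive determinant. These act transitively on $N_x\setminus\{0\}$, because $n\ge2$. ∎

Now take $K$ as in Section 3.3, and put $\sigma=\eta^2\bar\rho$.

**Claim 4.** *For every $\alpha>0$, there are $N_0,A$ and $p>0$ such that the following holds for all small $\eta,\bar\rho$. Conditionally on the history at the start of step 2 of Algorithm 1, with probability at least $p$ the round reaches $\tau$ or passes the test in step 3.*

*Proof.* Consider a step before $\tau$ with radius $\eta\bar\rho\,\xi$, where $\xi$ and $u/\sigma$ are bounded. By (10),
$$u^+/\sigma=u/\sigma-\xi H_Bv+O(\eta).\tag{13}$$
In this step, $x$, the clock and $w=x-\gamma(s)$ change by $O(\eta)$. Moreover, $r(\theta)/\sigma=J(x)u/\sigma+O(\sigma)$.

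*The first step.* The unit vector $v$ lies in the range of $H_B$, so $\|H_Bv\|\ge c>0$ uniformly on $K$. Initially $\|u/\sigma\|\le1$. If $\xi_1\in[3/c,\,3/c+1]$, then after the first step $(x,u/\sigma,w)$ lies in the compact set
$$\mathcal K=\{(x,U,w):x\in K,\ U\in N_x,\ 1\le\|U\|\le A',\ \|w\|\le\operatorname{diam}K\}$$
for a constant $A'$, unless $\tau$ has been reached.

*A successful continuation.* Fix $(x,U_1,w)\in\mathcal K$. Let $\mathcal O$ be the set of $z$ with no zero entries and
$$\langle w,F(x,z)\rangle>\varphi(x,w)-\alpha.$$
This set is open. It is nonempty because $F(x,z+a\mathbf 1)\to F(x,z)$ as $a\downarrow0$, for every $z$.

The map $J(x):N_x\to\mathbb R^n$ is an isomorphism. By Claim 3, there are batches $B_j^*$ and numbers $a_j\ge0$, for $j=2,\dots,l$, such that
$$U_j=(I-a_jH_{B_j^*}^2)U_{j-1},\qquad J(x)U_l\in\mathcal O.$$
Set $\xi_j^*=a_j\|H_{B_j^*}U_{j-1}\|$.

*Stability.* Suppose the batches $B_j^*$ are drawn. Let the state after the first step tend to $(x,U_1,w)$, let $\xi_j\to\xi_j^*$, and let $\eta\to0$. We show by induction, using (13), that $u/\sigma$ after the $j$th step tends to $U_j$.

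- If $H_{B_j^*}U_{j-1}\ne0$, then $v$ tends to the normalization of that vector. So $\xi_jH_{B_j^*}v\to a_jH_{B_j^*}^2U_{j-1}$.
- If $H_{B_j^*}U_{j-1}=0$, then $\xi_j\to0$. The same limit holds, whatever $v$ is.

The function $F$ is invariant under positive scaling of $z$, and is continuous at $(x,J(x)U_l)$. Hence the test is passed, or $\tau$ is reached, for all states in a neighborhood of $(x,U_1,w)$, all $\xi_j$ near $\xi_j^*$, and all small $\eta$.

*Uniformity.* Finitely many of these neighborhoods cover $\mathcal K$. Take $N_0$ and $A$ large enough for the first step and for all the corresponding continuations. Each continuation requires a specified value of $N$, finitely many specified batches, and $\xi_j$ in specified intervals. This event has positive probability and is independent of the first step. The smallest of these probabilities, times $\Pr(\xi_1\in[3/c,3/c+1])$, is a valid $p$. ∎

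### A.4 Proof of Part (b)

Take $\eta\le1/A$, so that Algorithm 1 is a learner. Constants $C_\alpha$ may also depend on $\alpha$.

**Running time.** At most $S/(\eta\bar\rho^2)+1$ tests can be passed before $\tau$. By Claim 4, the expected number of rounds is at most $C_\alpha/(\eta\bar\rho^2)$.

By (11) with $\rho=0$, step 1 lasts more than $j$ iterations with conditional probability at most $(1-\mu\eta)^j/\sigma^2$. Its expected length is therefore at most $C\eta^{-1}\log(1/\sigma)$. This proves the bound on $\mathbb E\tau$.

Let $Q$ be the total clock spent in step 2. Each round contributes at most $N_0A^2\eta^3\bar\rho^2$, so $\mathbb EQ\le C_\alpha\eta^2$.

**Accuracy.** For $t\le\tau$ with $s_t\le S$, put $W_t=\bar x_t-\gamma(s_t)$ and $w_t=x_t-\gamma(s_t)$. These vectors and $e$ are bounded by a constant. Also $W_0=0$ and $\|W_t-w_t\|\le e$. Between consecutive such times,
$$W_{t+1}-W_t=\int_{s_t}^{s_{t+1}}\big(-\dot\gamma(s)-F_t\big)\,ds.$$

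At an iteration taken in step 3, admissibility, (8) and the test give, for almost every $s\in[s_t,s_{t+1}]$,
$$\langle w_t,-\dot\gamma(s)\rangle\le\varphi(\gamma(s),w_t)\le\langle w_t,F_t\rangle+\alpha+C\|w_t\|(\|w_t\|+h_t).$$
It follows that
$$\|W_{t+1}\|^2\le(1+Ch_t)\|W_t\|^2+Ch_t(\alpha+e+\eta\bar\rho^2).$$
At every other iteration, $\|W_{t+1}\|^2\le\|W_t\|^2+Ch_t$, and these $h_t$ sum to at most $Q$. The discrete Gronwall inequality yields
$$\|\theta_t-\gamma(s_t)\|\le e+C\sqrt{\alpha+e+\eta\bar\rho^2+Q},\tag{14}$$
where $C$ does not depend on $\alpha$.

Choose $\varepsilon'\le\varepsilon$ so small that distance at most $\varepsilon'$ from the path forces $x_t\in K$ and $\|u_t\|\le\delta_0$. Choose $\alpha$ small, and then $\delta$ small. By Claim 2 and Markov's inequality, the right side of (14) is at most $\varepsilon'$ with probability at least $1-\varepsilon$.

On this event, $s_\tau\le S$ is impossible, since (14) at $t=\tau$ would contradict (5). Hence $s_\tau>S$, and (4) holds. ∎

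## Appendix B. Proof of Theorem 3

**Part (a).** Let $k=\dim\mathcal V_b(x^\circ)$. Choose $z^0,\dots,z^k$ such that the vectors $F(x^\circ,z^l)$ are affinely independent. For $p$ in the probability simplex, the flow of the smooth field $-\sum_lp_lF(\cdot,z^l)$ is admissible. Its value at time $S$ is
$$x^\circ-S\sum_lp_lF(x^\circ,z^l)+O(S^2),$$
and the remainder is $O(S^2)$ in $C^1$ as a function of $p$. For small $S$, this map is an immersion of the open simplex, and $G$ stays connected along the flows. Apply Theorem 1(b).

**Part (b).** The upper bound follows from (6). For the lower bounds, let $E$ be the linear space parallel to the affine hull of $\mathcal V_b(x^\circ)$, and take $w\perp E$. Define the quadratic forms
$$g_B(z)=z_B^\top G_Bz_B,\qquad q_B(z)=\sum_{i,j\in B}(G_Bz_B)_i\,z_j\langle w,Z_{ij}\rangle.$$
By (6), the rational function $\sum_Bq_B/g_B$ is constant.

Each $g_B$ is irreducible over $\mathbb R$, since its real zero set has codimension $b\ge2$. Distinct batches give nonproportional forms. Clearing denominators shows that $g_B$ divides $q_B$, so $q_B=c_Bg_B$ for a constant $c_B$.

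The matrices $z_Bz_B^\top$ span the symmetric matrices indexed by $B$. Hence every such symmetric matrix $T$ satisfies
$$\sum_{i,j\in B}(G_BT)_{ij}\langle w,Z_{ij}\rangle=c_B\operatorname{tr}(G_BT).$$
Let $\mathcal C$ be the span, over all $B$, of the matrices $G_BT$ with $T$ symmetric and $\operatorname{tr}(G_BT)=0$, padded with zeros to size $n\times n$. Since $w\perp E$ was arbitrary,
$$\sum_{i,j}C_{ij}Z_{ij}\in E\quad\text{for every }C\in\mathcal C.$$

Let $R$ be a traceless symmetric matrix indexed by $B$. The equation $G_BT+TG_B=2R$ has a symmetric solution, because $G_B\succ0$. This solution satisfies $\operatorname{tr}(G_BT)=0$. Since $b\ge2$, the symmetric parts of elements of $\mathcal C$ therefore include all traceless symmetric $n\times n$ matrices.

Thus $\dim\mathcal C\ge n(n+1)/2-1$, which proves the first lower bound. If $Z_{ij}=Z_{ji}$, only the symmetric part of $C$ matters, so $Z_{ij}\in E$ for all $i\ne j$.

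**Part (c).** We compare complex poles of $\tanh$, a method used by Fefferman [7]. The Hessian of $f_i$ is block diagonal, with one block per neuron. The blocks of $\nabla f_i$ and $\nabla^2f_i\nabla f_j$ are functions of that neuron's parameters $(c,w)$, and the functions are the same for all neurons. We show that these $n^2+n$ functions are linearly independent.

Let $\psi_i,\psi_i',\psi_i''$ denote $\tanh$ and its derivatives at $\langle w,\mathbf a_i\rangle$. At $c=1$, the $w$-component of a linear relation reads
$$\sum_i\Big[\sum_jC_{ij}\big(\langle\mathbf a_i,\mathbf a_j\rangle\psi_i''\psi_j'+\psi_i'\psi_j\big)+\kappa_i\psi_i'\Big]\mathbf a_i=0.$$
This identity extends meromorphically to complex $w$. Let $\Pi_i=\{w:\langle w,\mathbf a_i\rangle=\sqrt{-1}\,\pi/2\}$. At a generic point of $\Pi_i$, the functions $\psi_i,\psi_i',\psi_i''$ have poles of orders $1,2,3$, and those with other indices are holomorphic.

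The pole of order five gives $C_{ii}=0$. The pole of order three then gives
$$\sum_{j\ne i}C_{ij}\langle\mathbf a_i,\mathbf a_j\rangle\psi_j'=0\quad\text{on }\Pi_i.$$
Any three inputs are independent, so at a generic point of $\Pi_i\cap\Pi_j$ only the $j$th term of this sum can have a pole. Since $\langle\mathbf a_i,\mathbf a_j\rangle\ne0$, we get $C_{ij}=0$. Finally, the poles of order two give $\kappa_i=0$.

Now choose neurons one at a time, each lowering the dimension of the space of relations satisfied by the blocks chosen so far. After at most $n^2+n$ neurons, no relation remains. So some maximal minor of the vectors $\nabla f_i$ and $\nabla^2f_i\nabla f_j$ is a nonzero analytic function of $\theta$, and these vectors are independent almost everywhere. This gives $G\succ0$ and the independence of the $Z_{ij}$.

When all $c_k=1$ and $w_k=0$, we have $G_{ij}=M\langle\mathbf a_i,\mathbf a_j\rangle\ne0$. By analyticity, every $G_{ij}$ is nonzero almost everywhere. ∎

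## Appendix C. Proofs of Proposition 4 and Theorem 5

**Proof of Proposition 4.** For $\epsilon\in\{\pm1\}^n$, take $z_i=\epsilon_i/\|\nabla r_i\|$. Let $e_i=\nabla r_i/\|\nabla r_i\|$. On $B=\{i,j\}$, the vector $v=v_B(x,z)$ is the normalization of $\epsilon_ie_i+\epsilon_je_j$. Hence
$$\langle e_i,v\rangle v=\tfrac12(e_i+\epsilon_i\epsilon_je_j),\qquad F_B(x,z)=\tfrac14\big(Z_{ii}+Z_{jj}+\epsilon_i\epsilon_jY_{ij}\big).$$
Average over pairs and use $\operatorname{grad}\operatorname{tr}H=\frac2n\sum_iZ_{ii}$. This gives
$$F(x,z)=\frac14\operatorname{grad}\operatorname{tr}H+\frac1{2n(n-1)}\sum_{i<j}\epsilon_i\epsilon_jY_{ij}.$$
Now average over uniform signs conditioned on $\epsilon_i\epsilon_j=1$, or on $\epsilon_i\epsilon_j=-1$, for one fixed pair. All other pairs contribute zero. Convexity gives (7).

Let $\mathcal U$ be the set of $x\in\Gamma$ at which $G$ is connected and $\varphi(x,w)>0$ for all unit tangent vectors $w$. This set is open by continuity. Along any smooth path in $\mathcal U$ defined on a compact interval, $\mathcal V_2$ contains a tangent ball of fixed positive radius about $0$. The path is therefore admissible when traversed slowly enough.

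By Theorem 1(b), any two points in one connected component of $\mathcal U$ are reachable from each other. By (7), a critical point satisfying the hypotheses belongs to $\mathcal U$. ∎

**Proof of Theorem 5.** At $\theta\in\Gamma_+$,
$$\nabla r_i=2\mathbf a_i\odot\theta,\qquad G_{ii}=4y_1,\qquad G_{1j}=4y_j\ne0,\qquad Z_{ij}=4P(\mathbf a_i\odot\mathbf a_j\odot\theta).$$
Thus $G$ is positive definite and connected, and $Y_{ij}=2Z_{ij}$. Since $\theta=\nabla r_1/2$ is normal, $Z_{ii}=0$. Hence $\operatorname{grad}\operatorname{tr}H=0$ throughout $\Gamma_+$, which proves (a).

By the spanning assumption, the $Z_{ij}$ with $i\ne j$ span the tangent space. Parts (a) and (b) of Theorem 3 then prove (c).

By (7), we also have $\Gamma_+\subseteq\mathcal U$. The map $\theta\mapsto\theta\odot\theta$ is a homeomorphism from $\Gamma_+$ onto a convex set, so $\Gamma_+$ is connected. This proves the reachability statement in (b).

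It remains to show that every horizon is regular for $b=2$. Put $c=G_{ij}/G_{ii}$. By (6),
$$F_{\{i,j\}}=\frac12\cdot\frac{c(z_i^2+z_j^2)+2z_iz_j}{z_i^2+z_j^2+2cz_iz_j}\,Z_{ij}.$$
The second fraction lies in $[-1,1]$, because its denominator plus or minus its numerator equals $(1\pm c)(z_i\pm z_j)^2$. So every admissible path satisfies $\dot\theta=-P(\theta\odot\omega)$ with $\|\omega\|_\infty\le2$. Equivalently,
$$\frac d{ds}\log\theta=-\omega+\nu,\qquad\nu\in\operatorname{span}\{\mathbf a_i\}.$$

Let $\beta=\theta\odot\theta$, and let $\beta^\circ$ be its initial value. Both interpolate, so $\beta^\circ-\beta\perp\nu$. Also $\|\theta\|^2=y_1$, so $\langle\beta,\frac d{ds}\log\theta\rangle=0$. Therefore
$$\frac d{ds}\langle\beta^\circ,\log\theta\rangle=-\langle\beta^\circ-\beta,\omega\rangle\ge-4y_1.$$
Every coordinate of $\theta$ is at most $\sqrt{y_1}$, and $\beta^\circ$ has positive entries. Hence every coordinate is bounded away from zero on $[0,S]$, uniformly over admissible paths. These paths stay in a compact subset of $\Gamma_+$. ∎
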